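\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tX}{\tilde X}

\title{\textbf{A Short Proof of Asymptotic Normality for Two-Stage Residual
Inclusion under the Additive Hazards Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage residual inclusion (2SRI) uses an instrumental variable to remove
unmeasured confounding from a regression. Ying, Xu and Murphy showed that, with
a generalized linear first stage and an additive hazards second stage, the 2SRI
estimator is asymptotically normal and has a closed-form variance estimate. We
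give a short proof of this theorem, under weaker conditions. The first stage is
known at time zero, so the score built from the estimated residuals is already
a martingale. One bounded product then gives both its normal limit and its
asymptotic independence from the first stage, and the score never has to be
linearized. We also prove asymptotic normality under competing risks. There we
show that the variance estimate in their preprint is conservative but not in
general consistent, and we correct it.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Additive hazards model; Estimated
regressor; Instrumental variable; Martingale; Variance estimation.

\section{Introduction}

When treatment is not randomized, a comparison of survival times can be
distorted by confounders that were never recorded. An instrumental variable
offers a remedy \cite{air}. It is a variable that moves the exposure, has no
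other route to the outcome, and is unrelated to the hidden confounders. The
two-stage methods start by regressing the exposure on the instrument. Predictor
substitution carries the fitted value into the outcome model. Two-stage
residual inclusion (2SRI) keeps the exposure and adds the residual, which suits
binary and other discrete exposures better \cite{terza}.

Tchetgen Tchetgen et al.\ \cite{tt} justified both methods under additive
hazards. Large sample theory for predictor substitution is due to Li et al.\
\cite{lfb} and, with competing risks, to Zheng et al.\ \cite{zheng}. Jiang et
al.\ \cite{jiang} treated 2SRI with a linear first stage. Ying, Xu and Murphy
\cite{yxm} allowed a generalized linear first stage. Their main result,
Theorem~2 of \cite{yxm}, gives asymptotic normality and a consistent variance
estimate in closed form. They prove consistency first, and then reduce the
score to a sum of independent terms. The reduction leaves four remainders,
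which are controlled by Taylor expansion, Lenglart's inequality and a uniform
law of large numbers. A covariance calculation then separates the two stages.
Later work on related additive hazards estimators has used the generalized
method of moments \cite{proximal} or Donsker classes and infinite-dimensional
$Z$-estimation \cite{hu}.

Our purpose is to show that the reduction can be skipped. The first stage uses
no survival data, so the estimated residuals may stay inside the martingale
integral. The proof then consists of an exact formula for the estimation error,
the ordinary law of large numbers, and a product with conditional mean one. It
calls on no central limit theorem, maximal inequality or uniform law of large
numbers, and consistency comes out at the end.

The tools are classical. The exact formula extends that of Lin and Ying
\cite{ly} for known regressors. The product is the one McLeish \cite{mcleish}
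used for martingale central limit theorems; in continuous time it is the
Dol\'eans-Dade exponential. That it also yields asymptotic independence from
the past is familiar from stable convergence \cite[Chapter~3]{hh}. Our
contribution is to apply it directly to the 2SRI score.

Section~\ref{sec:surv} states the main theorem. Section~\ref{sec:comp} deals
with its competing risks counterpart, whose variance formula needs a
correction, and Section~\ref{sec:disc} concludes. Conditions and proofs are in
the Appendix, where Section~\ref{app:surv} holds the whole proof of the main
theorem. References to \cite{yxm} are to the arXiv version of May 2018.

\section{Additive hazards model for survival data}\label{sec:surv}

Let $X=(X_e,X_I,X_o)$ collect the exposure, the instrument and the observed
confounders. The failure time $T$ and the censoring time $C$ are independent
given $X$. The data are $n$ independent copies of $(T^*,\delta,X)$, where
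$T^*=T\wedge C$ and $\delta=\ind{T\le C}$. Integrals without limits are over
the study period $[0,1]$. We write $v^{\otimes2}=vv^\top$ and set $0/0=0$.

With $\tX=(1,X_I,X_o^\top)^\top$ and a link function $g$, the model of
\cite{tt,yxm} is
\begin{gather}
\lambda(t\mid X,X_u)=\lambda_0(t)+\beta_eX_e+\beta_o^\top X_o+X_u,
\label{eq:hazard}\\
X_u=\rho_0\Delta+\epsilon,\qquad \Delta=X_e-\E(X_e\mid X_I,X_o),
\label{eq:error}\\
\E(X_e\mid X_I,X_o)=g^{-1}(\tX^\top\alpha_T),\label{eq:first}
\end{gather}
where $X_u$ is unobserved and $\epsilon$ is independent of $X$. Put
$\beta_T=(\beta_e,\beta_o^\top,\rho_0)^\top$ and
$Z_{0i}=(X_{ei},X_{oi}^\top,\Delta_i)^\top$. Averaging over $\epsilon$ gives
\[
\P(T_i>t\mid X_i)=\exp\Big\{-\int_0^t\lambda_0(s)\,ds-\beta_T^\top Z_{0i}\,t\Big\}
\,\E e^{-\epsilon t}.
\]
The last factor does not involve $X_i$. Absorbing it into the baseline, we find
that the hazard of $T_i$ given $X_i$ is
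\begin{equation}\label{eq:obs}
\lambda_i(t)=\bar\lambda_0(t)+\beta_T^\top Z_{0i}.
\end{equation}

The first stage fits \eqref{eq:first} to $X_1,\dots,X_n$. It returns
$\hat\alpha$, the residuals
$\hat\Delta_i=X_{ei}-g^{-1}(\tX_i^\top\hat\alpha)$, and an estimate
$\hat\Theta$ of the covariance matrix of $V_n=\sqrt n(\hat\alpha-\alpha_T)$.
Let $N_i(t)=\ind{T_i^*\le t,\delta_i=1}$, $Y_i(t)=\ind{T_i^*\ge t}$, and
\[
Z_i=(X_{ei},X_{oi}^\top,\hat\Delta_i)^\top,\qquad
\bar Z(t)=\frac{\sum_jY_j(t)Z_j}{\sum_jY_j(t)},\qquad H_i(t)=Z_i-\bar Z(t).
\]
The 2SRI estimator
$\hat\beta=(\hat\beta_e,\hat\beta_o^\top,\hat\rho_0)^\top$ is
\begin{equation}\label{eq:est}
\hat\beta=\hat\Omega^{-1}\,\frac1n\sum_i\int H_i\,dN_i,\qquad
\hat\Omega=\frac1n\sum_i\int Y_iH_i^{\otimes2}\,dt.
\end{equation}
With $\hat D_i=(g^{-1})'(\tX_i^\top\hat\alpha)\tX_i$, define also
\begin{equation}\label{eq:var}
\hat\Sigma_1=\frac1n\sum_i\int H_i^{\otimes2}\,dN_i,\qquad
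\hat B=\frac1n\sum_i\int Y_iH_i\hat D_i^\top dt,\qquad
\hat\Sigma_2=\hat\Psi\hat\Theta\hat\Psi^\top,
\end{equation}
where $\hat\Psi=\hat\rho_0\hat B$. The following contains Theorems~1 and~2 of
\cite{yxm}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:hazard}--\eqref{eq:first} and Conditions
\ref{c:bound}--\ref{c:pd} of the Appendix. Then $\hat\beta$ is consistent, the
matrices $\hat\Omega,\hat\Sigma_1,\hat\Sigma_2$ converge in probability to
nonrandom limits $\Omega,\Sigma_1,\Sigma_2$, and
\[
\sqrt n(\hat\beta-\beta_T)\to_d
N\big(0,\ \Omega^{-1}(\Sigma_1+\Sigma_2)\Omega^{-1}\big).
\]
In particular $\hat\Omega^{-1}(\hat\Sigma_1+\hat\Sigma_2)\hat\Omega^{-1}$ is a
consistent estimate of the asymptotic covariance matrix.
\end{thm}

\begin{rem}
Three assumptions used in \cite{yxm} are not needed. The probability of being
at risk need not be bounded away from zero, $\int\bar\lambda_0\,dt$ need not be
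finite, and $\hat\alpha$ need only be asymptotically normal, without an
expansion in independent terms.
\end{rem}

\section{Competing risks}\label{sec:comp}

Suppose that each failure has a cause $J$, and that \eqref{eq:hazard} now
describes the subdistribution hazard $-\partial_t\log(1-F_1)$, where $F_1$ is
the cumulative incidence function of cause~1. Averaging $1-F_1$ over $\epsilon$
gives \eqref{eq:obs} again. Let $G(t)=\P(C\ge t)$, and let $\hat G$ be its
left-continuous Kaplan--Meier estimate. We absorb the weights of Fine and Gray
\cite{fg} into the notation by redefining
\begin{align}
N_i(t)&=\ind{T_i^*\le t,\ \delta_i=1,\ J_i=1},\nonumber\\
Y_i(t)&=\ind{T_i^*\ge t}
+\ind{T_i^*<t,\ \delta_i=1,\ J_i\ne1}\,\hat G(t)/\hat G(T_i^*).\label{eq:Y}
\end{align}
Then \eqref{eq:est} and \eqref{eq:var} are exactly the competing risks
estimators of \cite{yxm}. Let $N_i^c(t)=\ind{T_i^*\le t,\delta_i=0}$, let
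$\hat\pi$ be the empirical version of $\pi(t)=\P(T^*\ge t)$, and put
\begin{gather*}
d\hat M_i=dN_i-Y_i\Big\{\frac{\sum_jdN_j}{\sum_jY_j}+\hat\beta^\top H_i\,dt\Big\},
\qquad
\hat q(s)=-\frac1n\sum_i\ind{T_i^*<s}\int_{[s,1]}H_i\,d\hat M_i,\\
\hat\Sigma_0=\frac1n\sum_i\Big(\int H_i\,d\hat M_i\Big)^{\otimes2},\qquad
\hat\Sigma_3=\frac1n\sum_i\int(\hat q/\hat\pi)^{\otimes2}\,dN_i^c .
\end{gather*}

\begin{thm}\label{thm:comp}
In the competing risks model, assume Conditions \ref{c:bound}--\ref{c:comp}.
Then $\hat\beta$ is consistent, $\sqrt n(\hat\beta-\beta_T)$ is asymptotically
normal with mean zero, and its asymptotic covariance matrix is consistently
estimated by
$\hat\Omega^{-1}(\hat\Sigma_0+\hat\Sigma_2-\hat\Sigma_3)\hat\Omega^{-1}$.
\end{thm}

Theorem~5 of \cite{yxm} has $\hat\Sigma_1+\hat\Sigma_2+\hat\Sigma_3$ as the
middle factor. That version does not hold in general.

\begin{prp}\label{prp:cons}
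Under the same conditions,
$(\hat\Sigma_1+\hat\Sigma_3)-(\hat\Sigma_0-\hat\Sigma_3)$ converges in
probability to a positive semidefinite matrix. There is a model, satisfying
these conditions and those of \cite{yxm}, in which the limit is positive
definite.
\end{prp}

\begin{rem}
Confidence intervals for $\beta_T$ based on the formula of \cite{yxm} are
therefore asymptotically conservative. The discrepancy arises because the
weighted score is not a martingale integral and is correlated with the
censoring martingale. The minus sign in Theorem~\ref{thm:comp} is an instance
of the known gain from estimating censoring weights \cite{rr,overgaard}.
\end{rem}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} explains the form of the variance estimate.
The matrix $\hat\Sigma_1$ is the exact quadratic variation of the score with
estimated residuals, and no cross term appears because the first stage is
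settled before follow-up begins. Kaplan--Meier weights are learned during
follow-up, which is why competing risks need a further argument and do produce
a cross term. We have considered the regression coefficients only, and not the
predicted curves in Theorems~3 and~6 of \cite{yxm}.

\section{Appendix}

\subsection{Preparations}

Let $\cF_t$ be generated by $X_1,\dots,X_n$ and all failures, causes and
censorings observed up to time $t$. Thus $\hat\alpha$ is $\cF_0$-measurable,
and $Y_i$, $\bar Z$ and $H_i$ are predictable.

Theorem~\ref{thm:main} needs two textbook facts about counting processes
\cite[Chapters II and III]{abgk}. In the setting of Section~\ref{sec:surv},
$M_i(t)=N_i(t)-\int_0^tY_i\lambda_i\,ds$ is an $\cF_t$-martingale. The integral
of a bounded predictable process with respect to $M_i$ is again a martingale.

\subsection{Additive hazards model for survival data}\label{app:surv}

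Let $z(t)=\E\{Y_1(t)Z_{01}\}/\E Y_1(t)$, $h_i(t)=Z_{0i}-z(t)$ and
$D_i=(g^{-1})'(\tX_i^\top\alpha_T)\tX_i$, and put
\begin{equation}\label{eq:limits}
\Omega=\E\int Y_1h_1^{\otimes2}\,dt,\qquad
\Sigma_1=\E\int h_1^{\otimes2}\,dN_1,\qquad
B=\E\int Y_1h_1D_1^\top dt.
\end{equation}

\begin{cond}\label{c:bound}
$X$ is bounded, and $g^{-1}$ is continuously differentiable near the support of
$\tX^\top\alpha_T$.
\end{cond}

\begin{cond}\label{c:first}
$V_n\to_d N(0,\Theta)$ and $\hat\Theta\to_p\Theta$.
\end{cond}

\begin{cond}\label{c:pd}
$\Omega$ is positive definite.
\end{cond}

These correspond to Conditions 1, 2 and 5 of \cite{yxm}, the second in weakened
form. Smoothness of the link and consistency of $\hat\Theta$ are used there
without being listed. Set $\Psi=\rho_0B$ and $\Sigma_2=\Psi\Theta\Psi^\top$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace $\hat\alpha$ by $\alpha_T$ whenever $|\hat\alpha-\alpha_T|>n^{-1/4}$.
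This event lies in $\cF_0$ and has vanishing probability, so nothing is lost.
By the mean value theorem,
$\Delta_i-\hat\Delta_i=D_i^{*\top}(\hat\alpha-\alpha_T)$, where $D_i^*$ is the
average of $(g^{-1})'(\tX_i^\top\alpha)\tX_i$ over the segment from $\alpha_T$
to $\hat\alpha$. By Condition~\ref{c:bound}, for large $n$ the vectors
$Z_i,H_i,h_i,\hat D_i,D_i^*$ are bounded by a constant, and there are nonrandom
$r_n\to0$ with
\begin{equation}\label{eq:close}
\max_i\big\{|Z_i-Z_{0i}|+|\hat D_i-D_i|+|D_i^*-D_i|\big\}\le r_n .
\end{equation}

\medskip\noindent\emph{Step 1: an exact formula.}
By \eqref{eq:obs},
\[
\lambda_i=(\bar\lambda_0+\beta_T^\top\bar Z)+H_i^\top\beta_T
+\rho_0D_i^{*\top}(\hat\alpha-\alpha_T).
\]
Multiply by $Y_iH_i$, sum over $i$ and integrate. The first term drops out
because $\sum_iY_iH_i=0$. Comparing with \eqref{eq:est} gives, whenever
$\hat\Omega$ is invertible,
\begin{equation}\label{eq:exact}
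\hat\Omega\sqrt n(\hat\beta-\beta_T)=S_n+\rho_0B^*V_n,\qquad
S_n=\frac1{\sqrt n}\sum_i\int H_i\,(dN_i-Y_i\lambda_i\,dt),
\end{equation}
where $B^*$ is $\hat B$ with $D_i^*$ in place of $\hat D_i$.

\medskip\noindent\emph{Step 2: the law of large numbers.}
We claim that
\begin{equation}\label{eq:lln}
(\hat\Omega,\hat\Sigma_1,\hat B,B^*)\to_p(\Omega,\Sigma_1,B,B).
\end{equation}
With $h_i$ in place of $H_i$, and $D_i$ in place of $\hat D_i$ and $D_i^*$,
these matrices are averages of bounded i.i.d.\ terms with the stated means. Let
$\bar Z_0=\sum_jY_jZ_{0j}/\sum_jY_j$. Since
$|H_i-h_i|\le2r_n+|\bar Z_0-z|$, the expected error of the replacement is, by
symmetry, at most a constant times
\[
r_n+\E\int|\bar Z_0-z|\,(dN_1+Y_1\,dt).
\]
Condition on subject~1. The measure $dN_1+Y_1\,dt$ is then fixed, has mass at
most~2, and is carried by $[0,T_1^*]$. Almost surely $\P(T^*\ge t)$ is positive
at every $t$ in this interval. At each such $t$ the law of large numbers for
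the other subjects gives $\bar Z_0(t)\to z(t)$. Bounded convergence proves
\eqref{eq:lln}.

\medskip\noindent\emph{Step 3: a product with conditional mean one.}
Fix a vector $u$, write $\ii=\sqrt{-1}$, and let $f_j=u^\top H_j/\sqrt n$, so
that $|f_j|\le K/\sqrt n$ for a constant $K$. Define
\[
L(t)=\prod_{j=1}^n\Big(1+\ii\int_0^tf_j\,dN_j\Big)
\exp\Big(-\ii\int_0^tf_jY_j\lambda_j\,ds\Big).
\]
Each $N_j$ jumps at most once, so $|L(t)|^2\le(1+K^2/n)^n\le e^{K^2}$. Between
failures $dL=-\ii L\sum_jf_jY_j\lambda_j\,dt$. When subject $j$ fails, $L$ is
multiplied by $1+\ii f_j$, and almost surely no two failures coincide. Hence
$dL(t)=\ii L(t-)\sum_jf_j(t)\,dM_j(t)$. The integrands are bounded and
predictable, so
\begin{equation}\label{eq:one}
\E\{L(1)\mid\cF_0\}=1 .
\end{equation}
The numbers $x_j=\int f_j\,dN_j$ satisfy $\sum_jx_j^2=u^\top\hat\Sigma_1u$ and
$\sum_j|x_j|^3\le K^3/\sqrt n$. Since
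$1+\ii x=\exp\{\ii x+x^2/2+O(|x|^3)\}$ as $x\to0$,
\[
L(1)=\exp\big\{\ii u^\top S_n+\tfrac12u^\top\hat\Sigma_1u+O(n^{-1/2})\big\}.
\]
Thus $e^{\ii u^\top S_n}-e^{-u^\top\Sigma_1u/2}L(1)$ is bounded and, by
\eqref{eq:lln}, tends to zero in probability. As $V_n$ is $\cF_0$-measurable,
\eqref{eq:one} and Condition~\ref{c:first} give
\begin{align*}
\E e^{\ii u^\top(S_n+\Psi V_n)}
&=e^{-u^\top\Sigma_1u/2}\,\E\big\{L(1)e^{\ii u^\top\Psi V_n}\big\}+o(1)\\
&=e^{-u^\top\Sigma_1u/2}\,\E e^{\ii u^\top\Psi V_n}+o(1)
\ \longrightarrow\ e^{-u^\top(\Sigma_1+\Sigma_2)u/2}.
\end{align*}
So $S_n+\Psi V_n\to_dN(0,\Sigma_1+\Sigma_2)$. The limit law of $\hat\beta$
follows from \eqref{eq:exact}, \eqref{eq:lln}, Condition~\ref{c:pd} and
Slutsky's theorem. In particular $\hat\beta\to_p\beta_T$. Therefore
$\hat\Psi=\hat\rho_0\hat B\to_p\Psi$ and $\hat\Sigma_2\to_p\Sigma_2$.
\end{proof}

\subsection{Competing risks}

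Let $Y_{0i}$ be \eqref{eq:Y} with $G$ in place of $\hat G$. From now on $z$,
$h_i$, the matrices \eqref{eq:limits} and Condition~\ref{c:pd} are read with
$Y_{01}$ in place of $Y_1$.

\begin{cond}\label{c:comp}
$C$ is independent of $(T,J,X)$ and has no atom in $[0,1]$, and $\pi(1)>0$.
Also $V_n=n^{-1/2}\sum_i\phi(X_i)+o_p(1)$, where $\phi(X)$ has mean zero and
finite variance.
\end{cond}

The second sentence is Condition~2 of \cite{yxm}. The first spells out the
usual assumptions behind the Kaplan--Meier expansion that is used there.

We use three further standard results. First, if counting processes $N_i$ with
at most one jump each have no common jumps and have continuous compensators
$A_i$, then for bounded predictable $f_i$ \cite[Chapter~II]{abgk}
\begin{equation}\label{eq:iso}
\E\Big\{\sum_i\int f_i\,d(N_i-A_i)\Big\}^{\otimes2}
=\E\sum_i\int f_i^{\otimes2}dA_i=\E\sum_i\int f_i^{\otimes2}dN_i .
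\end{equation}
Second, for i.i.d.\ pairs $(c_i,T_i^*)$ with $c_i$ bounded,
$n^{-1}\sum_ic_i\ind{T_i^*<t}$ is within $O_p(n^{-1/2})$ of its mean, uniformly
in $t$ \cite[Chapter~19]{vdv}. Third, let $\Lambda^c=-\log G$, and define the
$\cF_t$-martingales
\[
M_i^c(t)=N_i^c(t)-\int_0^t\ind{T_i^*\ge s}\,d\Lambda^c(s),\qquad
W_n(t)=\frac1{\sqrt n}\sum_i\int_0^t\frac{dM_i^c}{\pi}.
\]
Then $W_n=O_p(1)$ and $\sqrt n\log(\hat G/G)=-W_n+o_p(1)$, uniformly on $[0,1]$
\cite[Section~IV.3]{abgk}.

As in \cite{fg}, we compare with the situation in which $C_i$ is always seen.
The time that equals $T_i$ if $J_i=1$, and $\infty$ otherwise, has hazard
$\lambda_i$. When it is censored by $C_i$, its at-risk indicator is
$R_i(t)=\ind{C_i\ge t}\ind{T_i\ge t\text{ or }J_i\ne1}$. Hence
$\tilde M_i(t)=N_i(t)-\int_0^tR_i\lambda_i\,ds$ is a martingale in the
filtration generated by $X_i$, $N_i$ and $R_i$. If $O_i$ denotes the observed
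data of subject $i$, then $\E\{R_i(t)\mid O_i\}=Y_{0i}(t)$. Consequently
\begin{equation}\label{eq:proj}
M_{0i}(t):=N_i(t)-\int_0^tY_{0i}\lambda_i\,ds=\E\{\tilde M_i(t)\mid O_i\},
\qquad \E\{M_{0i}(t)\mid X_i\}=0 .
\end{equation}
Since $\pi(1)>0$, the integral $\int\lambda_i\,dt$ is finite with positive
probability. By \eqref{eq:obs} it is then bounded by a constant. Finally, put
\begin{gather*}
Q_i(s)=\ind{T_i^*<s}\int_s^1h_iY_{0i}\lambda_i\,dt
=-\ind{T_i^*<s}\int_{[s,1]}h_i\,dM_{0i},\qquad q=\E Q_1,\\
\eta_i=\int h_i\,dM_{0i},\qquad \psi_i=\int\frac q\pi\,dM_i^c,\qquad
\Sigma_0=\E\eta_1^{\otimes2},\qquad
\Sigma_3=\E\psi_1^{\otimes2}=\int\frac{q^{\otimes2}}{\pi}\,d\Lambda^c .
\end{gather*}
The terms $\eta_i$ and $\psi_i$ are the analogues of those in \cite{fg}, and
they also appear in \cite{yxm}.

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Modify $\hat\alpha$ as before. Then \eqref{eq:close} and \eqref{eq:exact} hold
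unchanged. The Kaplan--Meier expansion gives, uniformly in $i$ and $t$,
\begin{equation}\label{eq:km}
\sqrt n\{Y_i(t)-Y_{0i}(t)\}
=-Y_{0i}(t)\int\ind{T_i^*<s\le t}\,dW_n(s)+o_p(1).
\end{equation}
Also $\max_i|Z_i-Z_{0i}|=O_p(n^{-1/2})$. By the second standard result,
$n^{-1}\sum_iY_i$ and $n^{-1}\sum_iY_iZ_i$ are therefore uniformly within
$O_p(n^{-1/2})$ of $y=\E Y_{01}\ge\pi(1)$ and of $yz$. So
$K_n=\sqrt n(\bar Z-z)$ is uniformly $O_p(1)$, and \eqref{eq:lln} follows.

\medskip\noindent\emph{The score.}
We have
\[
S_n-\frac1{\sqrt n}\sum_i\eta_i
=\frac1{\sqrt n}\sum_i(Z_i-Z_{0i})M_{0i}(1)
-\frac1n\sum_i\int K_n\,dM_{0i}
-\frac1{\sqrt n}\sum_i\int H_i(Y_i-Y_{0i})\lambda_i\,dt .
\]
The only nonzero coordinate of the first term on the right is
$-V_n^\top n^{-1}\sum_iD_i^*M_{0i}(1)$. It is $o_p(1)$ by \eqref{eq:close},
\eqref{eq:proj} and the law of large numbers.

In the second term, tightness lets us replace $K_n$ by the predictable process
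$K_n\ind{|K_n|\le c}$ for a large constant $c$. Let $a_i$ be the
$\cF_t$-intensity of $N_i$, that is, $\ind{T_i^*\ge t}$ times the
cause-specific hazard. Write $dM_{0i}=(dN_i-a_i\,dt)+b_i\,dt$ with
$b_i=a_i-Y_{0i}\lambda_i$. By \eqref{eq:iso}, the first part contributes a term
with second moment at most $c^2/n$. The other part contributes at most
$c\int|n^{-1}\sum_ib_i|\,dt$. Here $\E\int|b_1|\,dt\le2$, and $\E b_1(t)=0$ for
almost all $t$ by \eqref{eq:proj}. So this bound tends to zero in mean, by the
$L^1$ law of large numbers and dominated convergence.

By \eqref{eq:km} and Fubini's theorem, the third term, with its sign, is
$\int\bar Q\,dW_n+o_p(1)$, where $\bar Q=n^{-1}\sum_iQ_i$. The process $\bar Q$
is predictable, because $O_i$ is known once $T_i^*<s$. Moreover
$\E|\bar Q(s)-q(s)|^2=O(1/n)$ uniformly in $s$. By \eqref{eq:iso} we may
replace $\bar Q$ by $q$. Altogether
\[
S_n=\frac1{\sqrt n}\sum_i(\eta_i+\psi_i)+o_p(1).
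\]
Since $\E(\eta_i+\psi_i\mid X_i)=0$, these summands are uncorrelated with
$\phi(X_i)$. The central limit theorem and \eqref{eq:exact} show that
$\sqrt n(\hat\beta-\beta_T)$ is asymptotically normal with mean zero and
covariance
$\Omega^{-1}\{\E(\eta_1+\psi_1)^{\otimes2}+\Sigma_2\}\Omega^{-1}$. As before,
$\hat\beta\to_p\beta_T$ and $\hat\Sigma_2\to_p\Sigma_2$.

\medskip\noindent\emph{The cross term.}
The process $s\mapsto\int_{[0,s)}h_1\,dM_{01}$ is bounded and predictable, so
subtracting it from $\eta_1$ inside the integral that defines $\psi_1$ does not
change the expectation:
\[
\E\eta_1\psi_1^\top=\E\int\Big(\int_{[s,1]}h_1\,dM_{01}\Big)
\frac{q(s)^\top}{\pi(s)}\,\big\{dN_1^c(s)-\ind{T_1^*\ge s}\,d\Lambda^c(s)\big\}.
\]
The inner integral vanishes if the subject is censored at $s$, so $dN_1^c$
contributes nothing. The inner integral also has mean zero by \eqref{eq:proj},
so its product with $\ind{T_1^*\ge s}$ has mean $\E Q_1(s)=q(s)$. Hence
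$\E\eta_1\psi_1^\top=-\Sigma_3$, and
$\E(\eta_1+\psi_1)^{\otimes2}=\Sigma_0-\Sigma_3$.

\medskip\noindent\emph{The variance estimate.}
Let $\nu=\E N_1$ and $\bar N=n^{-1}\sum_jN_j$. By \eqref{eq:obs} and
\eqref{eq:proj}, $\lambda_i\,dt=d\nu/y+\beta_T^\top h_i\,dt$. The uniform
limits found above therefore give, uniformly in $i$ and $s$,
\[
\int_{[s,1]}H_i\,d\hat M_i-\int_{[s,1]}h_i\,dM_{0i}
=-\int_{[s,1]}\frac{h_iY_{0i}}{y}\,d(\bar N-\nu)+o_p(1).
\]
The functions $h_iY_{0i}/y$ are uniformly bounded in size and in variation,
because $Y_{0i}$ is monotone with values in $[0,1]$ and $y\ge\pi(1)$. Since
$\sup|\bar N-\nu|\to_p0$, integration by parts shows that the right side is
uniformly $o_p(1)$. Thus $\hat\Sigma_0\to_p\Sigma_0$ and
$\sup|\hat q-\bar Q|\to_p0$. Finally $\sup|\hat\pi-\pi|\to_p0$, and
$\E\int|\bar Q-q|\,dN_1^c\to0$ by conditioning on subject~1 as in Step~2. So
$\hat\Sigma_3\to_p\E\int(q/\pi)^{\otimes2}dN_1^c=\Sigma_3$.
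\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:cons}]
Let $\xi=\int h_1\,d\tilde M_1$. Then $\E\xi^{\otimes2}=\Sigma_1$ by
\eqref{eq:iso}, and $\eta_1=\E(\xi\mid O_1)$ by \eqref{eq:proj}. The limit in
question is therefore
\[
\Sigma_1-\Sigma_0+2\Sigma_3=\E(\xi-\eta_1)^{\otimes2}+2\Sigma_3,
\]
which is positive semidefinite.

For the example, let $X_I,X_o,\Delta$ be uniform on $\{-1,1\}$, let $T$ and $C$
be standard exponential, and let $J$ be uniform on $\{1,2\}$, all six
independent. Take $X_e=X_I+\Delta$ and a least squares first stage. The model
holds with $X_u=0$, $\beta_T=0$ and $\lambda_i(t)=1/(1+e^t)$. Here
$y\ge e^{-2}$, $z=0$, and $h_1=Z_{01}$ has a nonsingular covariance matrix, so
all the conditions are met. We have
$\xi-\eta_1=Z_{01}\{\tilde M_1(1)-M_{01}(1)\}$, and the two factors are
independent. If a cause~2 failure is observed before time~1, then
$\tilde M_1(1)=-\int_0^{C_1\wedge1}(1+e^t)^{-1}dt$, which has positive variance
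given $O_1$. So the second factor is not almost surely zero, and
$\E(\xi-\eta_1)^{\otimes2}$ is a positive multiple of $\E Z_{01}^{\otimes2}$.
\end{proof}

\end{document}
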